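# Imitating Without Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If we can efficiently train a generative model whose labels look real to every member of a class, can we also predict the labels as well as the best member? For two labels, Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala recently showed that we can: multiaccuracy and agnostic learning are equivalent. We determine how much of this survives when labels are strings. Assuming one-way permutations, the two tasks become incomparable. We give a class with a fully polynomial multiaccuracy algorithm for which no efficient learner beats error $2\cdot\mathrm{opt}$, a bound that a single multiaccurate model already attains. This rules out all efficient reductions, black-box or not.

We then repair the reduction and find the price of the repair. If the generative model also matches a short list of hash statistics of the labels, then accuracy $\tau$ yields error $\mathrm{opt}+O(\sqrt\tau)$, using a number of calls independent of the number of labels. The square root is optimal for all efficient learners and all polynomial-size lists of efficiently computable label statistics. Assuming trapdoor permutations, both lower bounds hold for deterministic classifiers with small circuits, at any inverse-polynomial accuracy fixed in advance.

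## 1 Introduction

Fix a class $\mathcal C$ of models and a distribution $\mathcal D$ over examples $(x,y)\in\mathcal X\times\mathcal Y$, with a known feature distribution $\mathcal D_{\mathcal X}$. We might pursue either of two goals:

1. *Learn:* predict $y$ as well as the best model in $\mathcal C$.
2. *Imitate:* generate labels that no model in $\mathcal C$ can tell from real ones.

The authors of [CGKRST26] proved that these goals are equally hard when $|\mathcal Y|=2$. Their main theorem turns $O(1/\varepsilon^5)$ calls to an imitator of accuracy $\Omega(\varepsilon^2)$ into a learner with excess error $\varepsilon$.

Generative models, however, usually output strings. The number of labels $K=|\mathcal Y|$ is then exponential, and an efficient reduction can afford only $\mathrm{poly}(\log K)$ overhead. We ask how much learning imitation provides in this regime.

We begin with the two definitions. Let $\Delta$ be the set of distributions on $\mathcal Y$. A *model* is a map $c:\mathcal X\to\Delta$, and $c(x,k)$ is the probability it gives to label $k$. Algorithms output models as sampling circuits. We write $\mathbf 1_k$ for the point mass on $k$. As in [CGKRST26], every class contains the constant models, here $\mathbf 1_k$ for $k\in\mathcal Y$.

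**Learning.** Let
$$\mathrm{err}(p)=1-\mathbb E[p(x,y)],\qquad \mathrm{opt}=\min_{c\in\mathcal C}\mathrm{err}(c).$$
An *agnostic learner* outputs a model $p$ with $\mathrm{err}(p)\le\mathrm{opt}+\varepsilon$.

**Imitating.** A *test* is a function $\psi:\mathcal X\times\mathcal Y\to[0,1]$, so every model is a test. A *label test* is one that ignores $x$. Draw $\tilde y\sim p(x)$, independently of $y$ given $x$, and let
$$\mathrm{Adv}_\psi(p)=\bigl|\mathbb E[\psi(x,y)]-\mathbb E[\psi(x,\tilde y)]\bigr|.$$
The model $p$ is *$(\Psi,\tau)$-multiaccurate* [TTV09, HKRR18] if $\mathrm{Adv}_\psi(p)\le\tau$ for all $\psi\in\Psi$. A *$(\Psi,\tau)$-imitator* outputs such a model with high probability, given examples from any distribution with feature distribution $\mathcal D_{\mathcal X}$.

For $K=2$, these are the definitions of [CGKRST26] with both errors halved. Closing the tests under negation and convex combinations does not affect multiaccuracy.

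### 1.1 Main Results

In our lower bounds, features are uniform, and features and labels have $\mathrm{poly}(n)$ bits. A learner is *efficient* if it runs in time $\mathrm{poly}(n)$. It may be improper and tailored to the class.

**Theorem 1.1 (A Factor of Two).**

* **(a)** Every $(\mathcal C,\tau)$-multiaccurate model has error at most $2\cdot\mathrm{opt}+\tau$.
* **(b)** Assume one-way permutations exist, and fix $\eta\in\{\frac12,\frac14,\frac18,\dots\}$. There is a class $\mathcal C$ with a $(\mathcal C,\tau)$-imitator running in time $\mathrm{poly}(n,1/\tau)$ for every $\tau>0$. Yet, on a random member of a family of distributions with $\mathrm{opt}\le\eta$, every efficient learner has expected error at least $2\eta-\mathrm{negl}(n)$.

Part (a) is the easy multiclass version of a bound from [CGKR25]. For two labels, adaptive calls to the imitator remove its factor of two [CGKRST26]. Part (b) says that with many labels nothing does. When $\eta=1/2$, some model in the class is right half the time, while efficient learners are almost never right.

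Our second result shows that a little more imitation restores the reduction, and determines how accurate that imitation must be.

**Theorem 1.2 (A Square Root).**

* **(a)** For all $K\ge2$ and $\varepsilon,\delta\in(0,1/2)$, there is an explicit family $\mathcal H$ of $O((\varepsilon^{-1}\log K)^3)$ label tests with the following property. For every $\mathcal C$ and $\mathcal D_{\mathcal X}$, Algorithm 1 achieves error $\mathrm{opt}+\varepsilon$ using $T=O(\varepsilon^{-4}\log(1/\delta))$ calls to a $(\mathcal C\cup\mathcal H,\Omega(\varepsilon^2))$-imitator. Its overhead is $\mathrm{poly}(T,\log K)$, and it fails with probability at most $\delta$ plus the probability that some call fails.
* **(b)** Assume one-way permutations exist, and let $2\le L\le\mathrm{poly}(n)$ be an integer. There is a class $\mathcal C$ that has a polynomial-time $(\mathcal C\cup\mathcal H,2/L^2)$-imitator for *every* family $\mathcal H$ of label tests, supplied as a list of circuits. Yet, on a random member of a family of distributions, every efficient learner has expected excess error at least $1/L-\mathrm{negl}(n)$.

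Thus, with label tests, accuracy $\tau$ is worth excess error $\Theta(\sqrt\tau)$. The quadratic loss in [CGKRST26] comes from splitting the domain into level sets, and might seem an artifact of that method. With many labels, no method avoids it.

The two theorems also determine the cost of using only the original tests, up to a polynomial.

**Corollary 1.3 (Dependence on $K$).** A $(\mathcal C,\Omega(\varepsilon^2/K))$-imitator suffices in Theorem 1.2(a). If some permutation of $\{0,1\}^n$ is one-way against circuits of size $2^{\Omega(n)}$, then any general reduction to $\mathcal C$-multiaccuracy with excess error $1/4$ needs overhead $K^{\Omega(1)}$ or accuracy $K^{-\Omega(1)}$.

The other direction of the binary equivalence also fails, for a simpler reason.

**Theorem 1.4 (Learning Without Imitating).** Assume one-way functions exist. There is a class that is agnostically learnable in time $\mathrm{poly}(n,1/\varepsilon)$ but has no efficient $(\mathcal C,1/20)$-imitator.

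Like the real-valued models of [CGKRST26], the models in Theorems 1.1(b) and 1.2(b) are randomized classifiers. This is not the source of the hardness.

**Theorem 1.5 (Deterministic Classifiers).** Assume trapdoor permutations exist. Then Theorem 1.2(b), for $L$ a power of two, holds for a class of deterministic classifiers with polynomial-size circuits. So does Theorem 1.1(b), for any $\tau\ge1/\mathrm{poly}(n)$ fixed before the class is chosen.

We leave open whether one deterministic class can serve all $\tau$ at once. We also make no claim that the number of calls in Theorem 1.2(a) is optimal.

### 1.2 Why Many Labels Are Harder

The reduction of [CGKRST26] conditions on the level sets of its current predictor. With many labels, each level set may be a single point. The following example shows that this is a real obstacle.

**A Guiding Example.** Let $f$ be a one-way permutation, let $x=(u_1,u_2)$, and let $y=f^{-1}(u_2)$. Apart from the constants, the class has one model $c$. It outputs the *public candidate* $u_1$ or the *secret candidate* $f^{-1}(u_2)$, each with probability $1/2$. This model is right half the time, but predicting $y$ means inverting $f$.

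As a test, $c$ measures only how often the label is a candidate. The imitator can recognize both candidates, although it can produce only one. Whatever the label distribution, it estimates how often a candidate appears and outputs $u_1$ that often. It matches the other labels by replaying training labels. The constant tests do not notice the substitution, because each candidate is spread over $2^n$ labels.

Now add a random label test $\theta$, and relabel each example with the candidate that has the larger $\theta$. This raises the mean of $\theta$ without changing the score of $c$. An imitator that knows only $u_1$ cannot do both. This suggests Theorem 1.2(a).

Finally, let $c$ be uniform over $L$ candidates, only one of them secret. The secret candidate beats all the public ones under $\theta$ with probability at most $1/L$. Giving it up in that event costs only $1/L$ in the score of $c$. The product $1/L^2$ is the accuracy in Theorem 1.2(b).

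### 1.3 Algorithm Overview

Our learner follows the template of [CGKRST26], running an online algorithm separately at each point. The new part is the query.

Given the current prediction $g\in\Delta$, we choose a random penalty $\varphi$ on labels and submit the maximizer $b$ of $g-\varphi$. The imitator must preserve the mean penalty, so it cannot increase the mean of $g$. When the true label nearly ties with $b$, we sometimes submit it instead. The imitator must reproduce the resulting change in the score of every model in $\mathcal C$, and this gives the online algorithm a useful gradient.

Ties within $\varepsilon$ occur with probability $\Theta(\varepsilon)$, however many labels there are. An excess error of order $\varepsilon$ therefore produces a signal of order $\varepsilon^2$.

### 1.4 Analysis Overview

In the lower bounds, hardness of learning is immediate. The work is to build an imitator that succeeds on *every* label distribution. We run multiplicative weights over the tests, and show that each mixture of tests has a good response that uses only public and replayed labels.

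To make the classifiers deterministic, we choose among the candidates using a list-decodable encoding of the trapdoor. If the labels are uncorrelated with this choice, the classifier scores like its randomized version. If they are correlated with it, the imitator decodes the trapdoor and can then produce the secret candidate itself.

### 1.5 Related Work

The closest works are [CGKR25] and [CGKRST26]. The first shows that post-processing one multiaccurate predictor gives weak learning only when the optimal correlation exceeds $1/2$. Its example places a concept halfway between the labels and the predictor, and our guiding example borrows that geometry. Its lower bound concerns a single predictor, whereas ours concern all efficient algorithms. Blanc [Bla26] relates multiaccuracy to learning when error is measured against the uncorrupted concept rather than the labels.

Indistinguishability beyond two outcomes is studied in [DKRRY22], multiclass calibration in [GHR24], and multiclass omniprediction in [HTY26]. To our knowledge, no earlier work separates efficient imitation from efficient agnostic classification, or gives a reduction whose accuracy is independent of $K$.

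Several of our tools are familiar. Hardness from self-generated examples of an inverse function is due to [KV94]. Codes appear in cryptographic learning separations in [DNV19, GJMMW22]. Multiplicative weights over tests is used for synthetic data in [GGHRW14]. Our queries resemble Follow the Perturbed Leader [KV05] and hash-based watermarking [KGW+23]. Theorem 1.4 adapts the class of [DSBS11] whose labels name their own concept.

## 2 Preliminaries

We identify functions on $\mathcal Y$ with vectors, and treat arithmetic and biased coins as exact.

**Definition 2.1 (Permutation Families).** A polynomial-time map $\mathrm{Gen}:\{0,1\}^d\to\{0,1\}^\kappa$, with $d,\kappa\le\mathrm{poly}(n)$, sends *seeds* to *valid keys*. For every string $e\in\{0,1\}^\kappa$, a map $f_e:\{0,1\}^n\to\{0,1\}^n$ is computable in polynomial time from $e$. It is a permutation whenever $e$ is valid.

The family is *one-way* if polynomial-size circuits given $(e,u)$ find $f_e^{-1}(u)$ with negligible probability, for uniform $s,u$ and $e=\mathrm{Gen}(s)$. It is a *trapdoor* family if, in addition, $f_{\mathrm{Gen}(s)}^{-1}$ is computable in polynomial time from $s$, for every $s$. The case $\kappa=0$ is a single permutation.

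**Lemma 2.2 (Online Learning [Zin03, FS97]).**

* **(Gradient ascent)** Let $g_1\in\Delta$ and $\|v_t\|_2\le2$, and let $g_{t+1}$ be the Euclidean projection of $g_t+v_t/\sqrt T$ onto $\Delta$. Then $\sum_{t\le T}\langle c-g_t,v_t\rangle\le3\sqrt T$ for every $c\in\Delta$.
* **(Hedge)** For $J$ experts with gains in $[-R,R]$, weighting the experts exponentially in their cumulative gains achieves regret $O(R\sqrt{T\log J})$.

We also use the Azuma–Hoeffding inequality. If each $W_t$ lies in a fixed interval of length $R$, then $\sum_{t\le T}(W_t-\mathbb E[W_t\mid\text{past}])$ exceeds $R\sqrt{T\ln(1/\delta)/2}$ with probability at most $\delta$. The same holds for its negation.

One standard construction (see [WC81, STV01]) will serve as both our hash family and our code. Let $M\ge2$ be a power of two. Let $\mathbb F$ be a finite field of characteristic two with $|\mathbb F|\ge M$, and let $\pi:\mathbb F\to[M]$ read the first $\log_2M$ bits. For $s\in\{0,1\}^d$, let $P_s$ be the polynomial of degree less than $d$ whose coefficients are the bits of $s$. For $i=(\alpha,\beta,\xi)\in\mathbb F^3$, define
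$$h_i(s)=\pi\bigl(\alpha P_s(\xi)+\beta\bigr).$$

**Lemma 2.3 (Hashing and Decoding).** For uniform $i$, each $h_i(s)$ is uniform on $[M]$. Moreover:

* **(a)** If $|\mathbb F|\ge dM$, then $\Pr_i[h_i(s')=j'\mid h_i(s)=j]\le2/M$ for all $s\ne s'$ and all $j,j'$.
* **(b)** Let $\gamma\in(0,1)$ and $|\mathbb F|\ge32dM/\gamma^4$. Given a table $A:\mathbb F^3\times[M]\to[0,1]$, one can list in time $\mathrm{poly}(|\mathbb F|)$ every $s$ with
$$\bigl|\mathbb E_iA(i,h_i(s))-\mathbb E_{i,j}A(i,j)\bigr|\ge\gamma.$$

We defer the proof to Appendix A.

## 3 Upper Bounds

### 3.1 A Single Call

*Proof of Theorem 1.1(a).* Since $c(x)$ is a distribution, $c(x,y)+c(x,\tilde y)\le1+\mathbf 1[y=\tilde y]$. Taking expectations for the best $c\in\mathcal C$ gives $2(1-\mathrm{opt})-\tau\le2-\mathrm{err}(p)$. ∎

### 3.2 Inserting the True Label

Let $M\ge16$ be a power of two. Write labels as strings of $\lceil\log_2K\rceil$ bits, and take the smallest field allowed by Lemma 2.3(a). Our label tests are
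$$\mathcal H=(h_i/M)_{i\in\mathbb F^3}.$$

Draw a test $\theta\in\mathcal H$ and an *anchor* $a\in\mathcal Y$, uniformly and independently. They define the penalty
$$\varphi(k)=\begin{cases}2/K&\text{if }k=a,\\12\,\theta(k)&\text{otherwise.}\end{cases}\tag{1}$$

Given $g\in\Delta$, call a label $k$ *light* if $g(k)\le2/K$. The fraction $\rho$ of light labels is at least $1/2$. Let $\nu(g)$ be the uniform distribution on them.

**Lemma 3.1 (Insertion).** Fix $g\in\Delta$ and $y\in\mathcal Y$. There is a coin $\iota\in\{0,1\}$, with bias determined by $(g,y,\theta,a)$, that has the following properties.

* **(Near tie)** If $\iota=1$, then $a$ is the unique maximizer of $g-\varphi$, and $\langle g-\varphi,\mathbf 1_y-\mathbf 1_a\rangle\ge-12/M$.
* **(Uniform rate)** Over $\theta$, $a$ and the coin, $\mathbb E[\iota]=1/(4M)$ and $\mathbb E[\iota\,\mathbf 1_a]=\nu(g)/(4M)$.

*Proof.* If $a$ is not light, set $\iota=0$. Otherwise, let $q(k)=g(k)-g(a)+2/K$. Then $0\le q(k)\le2$ and $\sum_kq(k)\le3$. Let $G$ be the event that
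$$12\,\theta(k)>q(k)\ \text{ for all }k\in\mathcal Y,\qquad\text{and}\qquad12\,\theta(y)\le q(y)+12/M.$$
On $G$, the first condition says that $g(k)-\varphi(k)<g(a)-\varphi(a)$ for all $k\ne a$. The second gives the near tie when $y\ne a$, and the near tie is trivial when $y=a$.

The interval $(q(y),q(y)+12/M]$ contains exactly one of the $M$ possible values of $12\,\theta(y)$. Condition on that value, which has probability $1/M$. For each $k\ne y$, at most $Mq(k)/12$ values of $\theta(k)$ violate the first condition. By Lemma 2.3(a), some $k$ violates it with conditional probability at most $\sum_kq(k)/6\le1/2$. Hence $\Pr_\theta[G]\ge1/(2M)$.

Set $\iota=0$ outside $G$. On $G$, set $\iota=1$ with probability $1/(4M\rho\Pr_\theta[G])$, which is at most $1$. Then $\Pr[\iota=1\mid a]=1/(4M\rho)$ for every light $a$. Averaging over $a$ gives both identities. ∎

### 3.3 Achieving Agnostic Learning

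**Algorithm 1: Agnostic Learning with Label Tests.** Each example $(x,y)$ carries a state $g_t\in\Delta$, with $g_1$ uniform. For $t=1,\dots,T$:

1. Draw $\theta_t$ and $a_t$, shared by all examples, and define $\varphi_t$ by (1).
2. For an example with state $g_t$, let $b_t$ be the first maximizer of $g_t-\varphi_t$. Toss the coin $\iota_t$ of Lemma 3.1. Set $z_t=y$ if $\iota_t=1$, and $z_t=b_t$ otherwise.
3. Call the imitator on fresh examples relabeled as $(x,z_t)$, obtaining $p_t$.
4. To advance an example's state, draw $r_t\sim p_t(x)$ and set
$$v_t=\mathbf 1_{r_t}-\mathbf 1_{b_t}+\frac{\nu(g_t)}{4M},\qquad g_{t+1}=\mathrm{proj}_\Delta\bigl(g_t+v_t/\sqrt T\bigr).$$

Return the model $p$ that, on input $x$, computes $g_1,\dots,g_T$ and samples a label from their average.

The state of a fresh example is computed by replaying the earlier rounds with fresh draws from the stored models. This never uses $y$, so $p$ is a valid model.

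*Proof of Theorem 1.2(a).* Let $c$ be the best model in $\mathcal C$, and abbreviate $c(x)$ by $c$. Here $\mathbb E$ averages over a fresh example and its private randomness. We bound the error on the event that every call succeeds.

Since $b_t$ maximizes $g_t-\varphi_t$, we have pointwise
$$\langle c-g_t,\mathbf 1_{r_t}-\mathbf 1_{b_t}\rangle\ge\langle c-\varphi_t,\mathbf 1_{r_t}-\mathbf 1_{b_t}\rangle.$$
The penalty $\varphi_t$ is a linear combination of the tests $\theta_t$ and $\mathbf 1_{a_t}$, with coefficients of magnitude at most $12$. By multiaccuracy, replacing $r_t$ with $z_t$ on the right changes its expectation by at most $25\tau$.

The near-tie property gives $\mathbf 1_{z_t}-\mathbf 1_{b_t}=\iota_t(\mathbf 1_y-\mathbf 1_{a_t})$. It also lets us replace $\varphi_t$ with $g_t$ at a cost of $12/M$ when $\iota_t=1$. Therefore
$$\mathbb E\langle c-g_t,\mathbf 1_{r_t}-\mathbf 1_{b_t}\rangle\ge W_t-25\tau,\qquad W_t:=\mathbb E\Bigl[\iota_t\Bigl(\langle c-g_t,\mathbf 1_y-\mathbf 1_{a_t}\rangle-\frac{12}M\Bigr)\Bigr].\tag{2}$$

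The number $W_t\in[-3,2]$ is determined by the earlier rounds and by $(\theta_t,a_t)$. By the uniform-rate property, its mean given the earlier rounds is
$$\frac1{4M}\Bigl(\mathbb E\langle c-g_t,\mathbf 1_y-\nu(g_t)\rangle-\frac{12}M\Bigr).$$
The term $\nu(g_t)/(4M)$ in $v_t$ cancels the one here. Summing (2) and applying Azuma–Hoeffding, with probability $1-\delta$ we get
$$\sum_t\mathbb E\langle c-g_t,v_t\rangle\ge\frac T{4M}\Bigl(\mathrm{err}(p)-\mathrm{opt}-\frac{12}M\Bigr)-25\tau T-4\sqrt{T\ln(1/\delta)}.$$
Since $\|v_t\|_2\le2$, Lemma 2.2 applied pointwise bounds the left side by $3\sqrt T$. Thus
$$\mathrm{err}(p)-\mathrm{opt}\le\frac{12}M+100M\tau+\frac{4M\bigl(3+4\sqrt{\ln(1/\delta)}\bigr)}{\sqrt T}.$$
Each term is at most $\varepsilon/3$ if $36/\varepsilon\le M<72/\varepsilon$, $\tau\le\varepsilon/(300M)$, and $T$ is a large enough multiple of $\varepsilon^{-4}\log(1/\delta)$.

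It remains to bound the overhead. If $K\le4T+M$, we store states explicitly. Otherwise, by symmetry, $g_t$ is constant outside the at most $2T$ labels $r_s,b_s$ with $s<t$. This constant is at most $1/(K-2T)\le2/K$. We store and project the state in this compressed form.

Every label outside the stored list has $q(k)\le4/K<12/M$. It therefore satisfies the first condition of $G$ automatically, and it cannot maximize $g_t-\varphi_t$ unless it is the anchor. Finally, we compute $\Pr_\theta[G]$ by enumerating $\mathcal H$. ∎

## 4 Lower Bounds

### 4.1 The Class

Fix a one-way family as in Definition 2.1, and integers $L\ge2$ and $N\ge1$. Features and labels have the form
$$x=(i,u_1,\dots,u_L)\in[N]\times(\{0,1\}^n)^L,\qquad k=(e,w)\in\{0,1\}^\kappa\times\{0,1\}^n.$$
We call $i$ the *index* and $e$ the *key* of the label. The index matters only in Section 5.

For each string $e$, the *public candidates* are $(e,u_j)$ for $j<L$. A *secret candidate* is a label $(e,w)$ with $f_e(w)=u_L$. For $j<L$, let $I_{e,j}(x,k)$ indicate that $k=(e,u_j)$, and let $I_{e,L}(x,k)$ indicate that $k$ is a secret candidate for $e$. For every fixed label $k$,
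$$\mathbb E_x[I_{e,j}(x,k)\mid i]\le2^{-n}.\tag{3}$$

Define
$$c_e(x,k)=\frac1L\sum_{j=1}^LI_{e,j}(x,k).$$
This is an efficiently computable test for every $e$, and a model when $e$ is valid. The class $\mathcal C_L$ consists of the constants and the models $c_e$ for valid $e$. For valid $e$, let $\mathcal D_e$ have uniform features and label $y=(e,f_e^{-1}(u_L))$.

**Lemma 4.1 (Learning Is Hard).** On $\mathcal D_e$, we have $\mathrm{err}(c_e)\le1-1/L$. Suppose that, for $e=\mathrm{Gen}(s)$ with uniform $s$, a time-$t$ learner has expected error $1-\alpha$ on $\mathcal D_e$. Then $f_e$ can be inverted with probability $\alpha$ in time $\mathrm{poly}(t,n,L,\log N)$.

*Proof.* The first claim is immediate. For the second, we are given $(e,u)$. We generate an example from $\mathcal D_e$ by drawing $i,u_1,\dots,u_{L-1},w$ uniformly and setting $u_L=f_e(w)$ and $y=(e,w)$. We run the learner on such examples. We then sample its model at a fresh point with $u_L=u$ and output the second part of the label. ∎

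### 4.2 Imitating Is Easy

We describe the imitator in the generality needed for Section 5. It receives label tests $\mathcal H$, a set $Q$ of key strings, and a subset $U\subseteq Q$ of *unlocked* keys. Unlocked keys are valid and come with trapdoors. The other keys in $Q$ need not be valid.

Let $\Psi$ consist of:

* the label tests, namely $\mathcal H$ and the constants;
* the test $c_e$ for each $e\in Q\setminus U$;
* the function $N\cdot\mathbf 1[\text{index}=i]\cdot I_{e,j}$ for each $e\in U$, $i\in[N]$ and $j\in[L]$.

All of these take values in $[0,N]$, and we extend the notation $\mathrm{Adv}$ to them.

The *menu* $\Lambda(x)$ consists of the public candidates of all keys in $Q$ and the secret candidates of all keys in $U$. It is efficiently computable. Put $\sigma=0$ if $\mathcal H$ is empty, and $\sigma=1/L^2$ otherwise.

**Lemma 4.2 (Responding to a Mixture).** Let $\varphi=\sum_{\psi\in\Psi}\lambda_\psi\psi$ with $\sum_\psi|\lambda_\psi|\le1$, and let $\theta$ be the part of this sum that comes from label tests. Let $z$ maximize $\theta$ among $m$ labels drawn from $\mathcal D$. Let $b(x)$ maximize $\varphi(x,\cdot)$ over $\Lambda(x)\cup\{z\}$. Then, for every $\mathcal D$ with uniform features,
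$$\mathbb E_z\,\mathbb E_{(x,y)\sim\mathcal D}\bigl[\varphi(x,y)-\varphi(x,b(x))\bigr]\le\sigma+\frac1{m+1}+3\cdot2^{-n}.$$

*Proof.* Write $\chi=\varphi-\theta$, and let $\lambda_e$ be the coefficient of $c_e$. Let $Q^+=\{e\in Q\setminus U:\lambda_e>0\}$. For $e\in Q^+$, define
$$\Gamma_e(w)=\min\Bigl\{\frac{\lambda_e}L,\ \Bigl(\theta(e,w)-\max_{j<L}\theta(e,u_j)\Bigr)_+\Bigr\}.$$
We claim that, pointwise,
$$\varphi(x,y)-\varphi(x,b(x))\le(\theta(y)-\theta(z))_++|\chi(x,z)|+\sum_{e\in Q^+}\ \sum_{w:f_e(w)=u_L}\Gamma_e(w).\tag{4}$$

If $y\in\Lambda(x)$, the left side is nonpositive. Otherwise, comparing $b(x)$ with $z$ bounds the left side by the first two terms on the right plus $\chi(x,y)$. This proves (4) unless $\chi(x,y)>0$.

A label outside the menu has $\chi(x,y)>0$ only if it is a secret candidate $(e,w)$ with $e\in Q^+$, and then $\chi(x,y)=\lambda_e/L$. Every public candidate of $e$ has $\chi\ge\lambda_e/L$. Comparing $b(x)$ with these candidates bounds the left side by $\theta(e,w)-\max_{j<L}\theta(e,u_j)$. The smaller of our two bounds gives (4).

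Now take expectations in (4). Any two values of $\theta$ differ by at most $1$. Also, $y$ is the strict maximum among $m+1$ independent labels with probability at most $1/(m+1)$. So the first term contributes at most $1/(m+1)$. Since $z$ is independent of $x$, (3) bounds the second term by $2^{-n}$.

For the third term, $u_L$ is uniform and independent of the other $u_j$. Each $w$ therefore appears in the inner sum with probability $2^{-n}$, *whether or not $f_e$ is a permutation*. The third term has mean
$$\sum_{e\in Q^+}\mathbb E_{w,u_1,\dots,u_{L-1}}[\Gamma_e(w)],$$
where the $L$ strings are independent and uniform. The value $\theta(e,w)$ is the strict maximum of the $L$ values with probability at most $1/L$. Hence the sum is at most $\sum_{e\in Q^+}\lambda_e/L^2\le1/L^2$.

If $\mathcal H$ is empty, then $\theta(k)$ is the coefficient of $\mathbf 1_k$, so $\sum_k|\theta(k)|\le1$. In that case we use $\Gamma_e(w)\le|\theta(e,w)|+|\theta(e,u_1)|$, which bounds the sum by $2\cdot2^{-n}$. ∎

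**Algorithm 2: Imitating from a Menu.** Run Hedge with experts $\pm\psi$ for $\psi\in\Psi$. For $t=1,\dots,T$:

1. Let $\varphi_t$ be the current weighted average of the experts.
2. Construct $b_t$ from $\varphi_t$ as in Lemma 4.2, using $m=\lceil2/\gamma\rceil$ fresh labels.
3. Draw a fresh example $(x_t,y_t)$. Give expert $\pm\psi$ the gain $\pm G_t(\psi)$, where $G_t(\psi)=\psi(x_t,y_t)-\psi(x_t,b_t(x_t))$.

Return the model $p$ that outputs $b_t(x)$ for a uniform $t\in[T]$.

**Lemma 4.3 (Matching the Tests).** For a suitable $T$, Algorithm 2 runs in time polynomial in $n,L,N,|Q|,1/\gamma,\log(1/\delta)$ and the total size of $\mathcal H$. With probability $1-\delta$,
$$\mathrm{Adv}_\psi(p)\le\sigma+\gamma+3\cdot2^{-n}\qquad\text{for all }\psi\in\Psi.$$
Moreover, $\mathbb E[I_{e,j}(x,\tilde y)\mid i]\le2^{-n}$ for all $e\notin Q$ and all $i,j$.

*Proof.* Let $\zeta$ be a sufficiently large multiple of $N\sqrt{\log(|\Psi|/\delta)/T}$. With probability $1-\delta$, every $\psi\in\Psi$ satisfies
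$$\begin{aligned}\mathrm{Adv}_\psi(p)&\le\Bigl|\frac1T\sum_tG_t(\psi)\Bigr|+\zeta\\&\le\frac1T\sum_tG_t(\varphi_t)+2\zeta\\&\le\sigma+\frac\gamma2+3\cdot2^{-n}+3\zeta.\end{aligned}$$
The first line uses Azuma–Hoeffding, conditioning on the past and $b_t$, with a union bound over $\Psi$. The second is the regret bound for Hedge. The third uses Lemma 4.2 and Azuma–Hoeffding again. Since $\log K=\kappa+n$, a polynomial $T$ makes $3\zeta\le\gamma/2$.

There are exponentially many constant tests, but each round gives nonzero gain to at most two of them. All untouched experts have equal weight, so their two signs cancel in $\varphi_t$. We only need to count them, and the running time is polynomial.

Finally, if $e\notin Q$, then $b_t(x)$ has key $e$ only when it equals the replayed label $z$ of round $t$. Thus $I_{e,j}(x,b_t(x))\le I_{e,j}(x,z)$, and (3) applies. ∎

### 4.3 Lower Bounds for Agnostic Learning

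Take $N=1$ and $U=\emptyset$. Let $Q$ be the set of keys seen in $O(\gamma^{-1}\log(1/\gamma\delta))$ examples. With probability $1-\delta$, it contains each of the at most $1/\gamma$ keys that have probability at least $\gamma$.

For $e\notin Q$, the test $c_e$ then has mean at most $\gamma$ on real labels and at most $2^{-n}$ on generated ones. Lemma 4.3 covers all other tests. We obtain an imitator for $\mathcal C_L\cup\mathcal H$ with accuracy
$$\sigma+\gamma+3\cdot2^{-n}.\tag{5}$$

*Proof of Theorem 1.2(b).* Set $\gamma=1/(2L^2)$. For large $n$, (5) is at most $2/L^2$. Lemma 4.1 gives the hardness. ∎

*Proof of Theorem 1.1(b).* First let $\eta=1/2$. Take the class $\mathcal C_2$ and $\mathcal H=\emptyset$, so that $\sigma=0$. Lemma 4.1 gives the hardness. If $\tau\ge6\cdot2^{-n}$, then (5) with $\gamma=\tau/2$ gives the imitator.

For smaller $\tau$, there are only $4^n\le36/\tau^2$ feature vectors. We collect $O(\tau^{-2}\log(K/\delta))$ labels at each one and replay a random one of them. This is $\tau$-multiaccurate by Hoeffding's inequality and a union bound over the at most $2K$ tests.

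For $\eta=2^{-r-1}$, append $r$ uniform bits to $x$. Unless these bits are all zero, let every $c_e$ and every $\mathcal D_e$ output one fixed label. We imitate separately on the two parts of the domain. On each part, every test restricts to a member of $\mathcal C_2$. Now $\mathrm{opt}\le2^{-r}/2=\eta$. The inverter of Lemma 4.1, evaluating the model on the all-zero part, shows that efficient learners have expected error at least $2^{-r}-\mathrm{negl}(n)$. ∎

*Proof of Corollary 1.3.* Matching every constant test to within $\tau/K$ matches every label test to within $\tau$. This proves the first claim.

For the second, build $\mathcal C_2$ from the given permutation, so that $\kappa=0$ and $K=2^n$. Compose a reduction of overhead $t$ and accuracy $\tau$ with our imitator. By Lemma 4.1, this inverts the permutation with constant probability in time $\mathrm{poly}(t,n,1/\tau)$. Hence $t/\tau\ge K^{\Omega(1)}$. ∎

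### 4.4 Lower Bounds for Multiaccuracy

*Proof of Theorem 1.4.* Let $F_s:\{0,1\}^n\to\{0,1\}$, for $s\in\{0,1\}^n$, be a pseudorandom function family [GGM86, HILL99]. Take $\mathcal Y=\{0,1\}^n\cup\{\bot,\star\}$. The class consists of the constants and the classifiers $c_s$, where $c_s$ outputs $\bot$ when $F_s(x)=0$ and outputs $s$ otherwise.

The learner samples a list containing every label of probability at least $\varepsilon/2$. Its candidates are $\mathbf 1_\bot$ and the constants and classifiers named by the list. Any other member of the class beats $\mathbf 1_\bot$ by at most $\varepsilon/2$. Selecting the best candidate on fresh examples therefore gives excess error at most $\varepsilon$.

Now let $y=\bot$ when $F_s(x)=0$, and $y=\star$ otherwise. Let $\mu=\Pr[F_s(x)=0]$. For a $\tau$-multiaccurate model, the tests $c_s$ and $\mathbf 1_s$ give
$$\Pr[\tilde y=\bot,\ F_s(x)=0]\ge\mu-2\tau,$$
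and the test $\mathbf 1_\bot$ gives $\Pr[\tilde y=\bot]\le\mu+\tau$. So $\mathbf 1[\tilde y\ne\bot]$ predicts $F_s(x)$ with error at most $5\tau$. For $\tau=1/20$, an efficient imitator would learn $F_s$ to error $1/4$ from random examples, contradicting pseudorandomness. ∎

## 5 Derandomization

We now assume a trapdoor family. Let $L$ be a power of two, and fix $\gamma\in[2^{-n},1)$. Take the functions $h_i:\{0,1\}^d\to[L]$ of Lemma 2.3(b), with $M=L$ and the smallest allowed field. Identify $[N]$ with $\mathbb F^3$, so that $N=\mathrm{poly}(n,L,1/\gamma)$.

For a seed $s$ with $e=\mathrm{Gen}(s)$, define
$$\hat c_s(x,k)=I_{e,h_i(s)}(x,k),$$
where $i$ is the index of $x$. This classifier deterministically outputs candidate number $h_i(s)$. It is computable from $s$ in time $\mathrm{poly}(n,L,\log(1/\gamma))$. Let $\hat{\mathcal C}$ consist of these classifiers and the constants.

**Lemma 5.1.** For every family $\mathcal H$ of label tests, there is a $(\hat{\mathcal C}\cup\mathcal H,\sigma+10\gamma)$-imitator whose running time is polynomial in $n,L,1/\gamma,\log(1/\delta)$ and the total size of $\mathcal H$.

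*Proof.* For any labeled distribution with uniform features, define the *table* of a key $e$ by
$$A_e(i,j)=\mathbb E[I_{e,j}(x,y)\mid i].$$
If $\mathrm{Gen}(s)=e$, then
$$\mathbb E[\hat c_s(x,y)]=\mathbb E_iA_e(i,h_i(s)),\qquad\mathbb E[c_e(x,y)]=\mathbb E_{i,j}A_e(i,j).\tag{6}$$

Choose $Q$ as in Section 4.3, set $U=\emptyset$, and repeat the following steps.

1. Run Algorithm 2 to obtain $p$.
2. For each $e\in Q\setminus U$, estimate its table under both the real and the generated labels, to within $\gamma$ in every entry. Decode both estimates using Lemma 2.3(b).
3. If a seed $s$ listed for $e$ satisfies $\mathrm{Gen}(s)=e$, add $e$ to $U$ with trapdoor $s$ and return to Step 1. If there is no such seed, output $p$.

There are at most $|Q|+1$ passes, each taking polynomial time. By a union bound, we may assume that all sampling steps succeed. In the last pass, Lemma 4.3 bounds the advantage of every function in $\Psi$ by $\sigma+4\gamma$. This covers the label tests.

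Now fix any seed $s$, and let $e=\mathrm{Gen}(s)$. There are three cases.

* **($e\notin Q$)** The mean of $\hat c_s$ is at most $\gamma$ on real labels. By Lemma 4.3, it is at most $2^{-n}\le\gamma$ on generated labels.
* **($e\in U$)** Each entry of the table of $e$ is the mean of a function in $\Psi$. The real and generated tables thus agree entrywise to within $\sigma+4\gamma$. By (6), so do the two means of $\hat c_s$.
* **($e\in Q\setminus U$)** The seed $s$ was listed for neither estimate. By (6) and the estimation error, the means of $\hat c_s$ and $c_e$ differ by at most $3\gamma$ under each of the two distributions. Since $c_e\in\Psi$, the advantage of $\hat c_s$ is at most $\sigma+10\gamma$. ∎

*Proof of Theorem 1.5.* Since $h_i(s)$ is uniform on $[L]$, the classifier $\hat c_s$ has error at most $1-1/L$ on $\mathcal D_{\mathrm{Gen}(s)}$. This distribution depends only on the key, so Lemma 4.1 still gives the hardness.

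For Theorem 1.2(b), apply Lemma 5.1 with $\gamma=1/(10L^2)$. For Theorem 1.1(b), take $L=2$, $\mathcal H=\emptyset$ and $\gamma=\tau/10$. The padding in Section 4.3 keeps the classifiers deterministic. ∎

## References

[Bla26] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[CGKR25] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold. How global calibration strengthens multiaccuracy. arXiv:2504.15206, 2025.

[CGKRST26] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

[DKRRY22] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Beyond Bernoulli: generating random outcomes that cannot be distinguished from nature. ALT 2022.

[DNV19] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT 2019.

[DSBS11] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. COLT 2011.

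[FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[GGHRW14] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual Query: practical private query release for high dimensional data. ICML 2014.

[GGM86] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. JACM, 1986.

[GHR24] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT 2024.

[GJMMW22] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, M. Wang. Overparameterization from computational constraints. arXiv:2208.12926, 2022.

[GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SICOMP, 1999.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

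[HTY26] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

[KGW+23] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, T. Goldstein. A watermark for large language models. ICML 2023.

[KV94] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.

[KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.

[STV01] M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. JCSS, 2001.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[WC81] M. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. JCSS, 1981.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

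## A Deferred Proof From Section 2

We use the following theorem of [GS99]. Given $B$ distinct points of $\mathbb F^2$, one can list in time $\mathrm{poly}(B,|\mathbb F|)$ all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dB}$ of the points.

*Proof of Lemma 2.3.* For each $v\in\mathbb F$, the value $\alpha v+\beta$ is uniform. For $v\ne v'$, the pair $(\alpha v+\beta,\alpha v'+\beta)$ is uniform on $\mathbb F^2$. In particular, $h_i(s)$ is uniform and independent of $\xi$.

**(a)** Conditioned on $h_i(s)=j$, the point $\xi$ is still uniform. So $P_s(\xi)=P_{s'}(\xi)$ with probability at most $d/|\mathbb F|\le1/M$. In the remaining case, $h_i(s')$ is uniform.

**(b)** For $v\in\mathbb F$, define
$$\omega_v(\alpha,\beta,j)=M\cdot\mathbf 1[\pi(\alpha v+\beta)=j]-1.$$
Under the uniform measure on $\mathbb F^2\times[M]$, these functions are pairwise orthogonal and have squared norm $M-1$. Let
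$$S(\xi,v)=\mathbb E_{\alpha,\beta,j}\bigl[A((\alpha,\beta,\xi),j)\,\omega_v(\alpha,\beta,j)\bigr].$$
This is a difference of two averages of $A$, so $|S(\xi,v)|\le1$. Bessel's inequality gives $\sum_vS(\xi,v)^2\le M$ for each $\xi$. Hence the set of points $(\xi,v)$ with $|S(\xi,v)|\ge\gamma/2$ has size $B\le4M|\mathbb F|/\gamma^2$. We compute this set by enumeration.

The deviation in the statement equals $|\mathbb E_\xi S(\xi,P_s(\xi))|$. If it is at least $\gamma$, then the graph of $P_s$ contains at least $\gamma|\mathbb F|/2$ points of the set. Since $|\mathbb F|\ge32dM/\gamma^4$, this number is at least $\sqrt{2dB}$. The algorithm of [GS99] therefore lists $P_s$, and we read $s$ from its coefficients. ∎
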